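# A SHORT PROOF OF CONSISTENCY FOR THE SIEVE ESTIMATOR IN A SEMIMARTINGALE REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

McKeague (1986a) showed that an orthogonal series estimator of the regression functions in Aalen's semimartingale model is $L^2$-consistent when the sieve dimension tends to infinity and is $o(n)$. The subjects are taken to be stationary and $\varphi$-mixing, and to satisfy moment and nondegeneracy conditions. We give a short proof under the same assumptions. One deterministic inequality yields both the invertibility of the normal equations and a bound on the error, and two variance calculations complete the argument.

*AMS subject classifications.* Primary 62M09, 62G05; secondary 60G44.

*Key words and phrases.* Method of sieves, semimartingale regression, Galerkin method, consistency, mixing.

**1. Introduction.** The method of sieves (Grenander, 1981) estimates an unknown function within a class that grows with the sample. Nguyen and Pham (1982) applied it to the drift of a linear diffusion, with sieves of dimension $d_n=o(n^{1/2})$. McKeague (1986a) extended their estimator to the regression model of Aalen (1980),

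$$
X_i(t)=X_i(0)+\sum_{j=1}^p\int_0^t Y_{ij}(s)\alpha_j(s)\,ds+M_i(t),\qquad t\in[0,1],\quad i=1,\dots,n. \tag{1.1}
$$

Here the responses $X_i$ and covariates $Y_{ij}$ are observed, the $M_i$ are square integrable martingales, and $\alpha=(\alpha_1,\dots,\alpha_p)'$ is an unknown deterministic function. Under stationarity and conditions (A1)–(A6) below, he proved $L^2$ consistency for arbitrary orthonormal bases whenever $d_n\uparrow\infty$ and $d_n=o(n)$.

His proof is the only one we know at this level of generality. (We have not been able to examine the arguments of the related report, McKeague, 1986b.) Later work on least squares projection estimators includes Reynaud-Bouret (2006) for counting processes, Comte and Genon-Catalot (2020, 2024) for diffusions, and Marie (2021) for a martingale model with a nonrandom Gram matrix. A random Gram matrix is usually controlled through a bound on the supremum norm of the basis, as in Newey (1997), Chen and Christensen (2015) and Comte and Marie (2025). No such bound is assumed here.

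The purpose of this note is to simplify McKeague's proof. He passes to new bases, orthonormal for $p$ weighted measures, and writes the coefficient error as an inverse matrix times a vector. The vector is split into three terms and the matrix into two. The five terms are estimated separately, and the inverse is bounded by a Neumann series. We keep the given bases and prove a single inequality, Lemma 4.1, for all functions in $L^2$. For functions in the sieve it says that the normal equations are nonsingular. For the estimation error it gives the theorem. The approximation error then needs no probabilistic estimate at all.

Lemma 4.1 is in the spirit of the lemmas of Céa (1964) and Strang (1972) on Galerkin approximation. The two variance calculations are versions of calculations made by McKeague. In particular our $\delta_n^2$ appears, with weights, in his estimate of the Gram matrix. The saving comes from seeing that it also controls the effect of the random design on functions outside the sieve.

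The theorem is stated in Section 2. Section 3 has three examples concerning its hypotheses. The proof, which does not depend on the examples, is in Section 4.

**2. Estimation of $\alpha$.** We work on a complete probability space. Subject $i$ has a filtration $(\mathscr F_{it},\,t\in[0,1])$ satisfying the usual conditions. With respect to it the $Y_{ij}$ are predictable, and $M_i$ is a càdlàg square integrable martingale with predictable variation $\langle M_i\rangle$. The subjects form a strictly stationary sequence. We use this only to ensure that $EY_{ij}(t)Y_{ik}(t)$, $EY_{ij}^4(t)$ and

$$
\nu_j(t)=E\int_0^tY_{ij}^2(s)\,d\langle M_i\rangle_s
$$

do not depend on $i$.

For each $j$ fix a complete orthonormal sequence $(\phi_{jr},\,r\ge1)$ in $L^2[0,1]$. For $j,k\le p$ and $r,l\le d_n$ put

$$
A^{(n)}_{jr,kl}=\sum_{i=1}^n\int_0^1\phi_{jr}\phi_{kl}Y_{ij}Y_{ik}\,dt,\qquad
B^{(n)}_{jr}=\sum_{i=1}^n\int_0^1\phi_{jr}Y_{ij}\,dX_i. \tag{2.1}
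$$

Regard $A^{(n)}$ as a square matrix and $B^{(n)}$ as a vector, indexed by the pairs $(j,r)$. The estimator has components

$$
\hat\alpha^{(n)}_j=\sum_{r=1}^{d_n}\big(A^{(n)-}B^{(n)}\big)_{jr}\,\phi_{jr}, \tag{2.2}
$$

where $A^{(n)-}$ is any generalized inverse. Let $\|\cdot\|$ be the norm of $H=L^2([0,1],\mathbb R^p)$, and let

$$
b_n^2=\sum_{j=1}^p\sum_{r>d_n}\Big(\int_0^1\alpha_j\phi_{jr}\,dt\Big)^2
$$

be the squared distance from $\alpha$ to the sieve. The first assertion below is Theorem 2.1 of McKeague (1986a). The second comes with the proof.

THEOREM 2.1. *Suppose that* (A1)–(A6) *hold, $d_n\uparrow\infty$ and $d_n=o(n)$. Then*

$$
\int_0^1\big[\hat\alpha_j^{(n)}(t)-\alpha_j(t)\big]^2dt\to_p0,\qquad j=1,\dots,p.
$$

*More precisely, $\|\hat\alpha^{(n)}-\alpha\|=O_p\big(b_n+(d_n/n)^{1/2}\big)$.*

ASSUMPTIONS. Write $\sigma_j^2(t)=EY_{1j}^2(t)$.

(A1) $\alpha\in H$.

(A2) $K=\max_j\sup_tEY_{1j}^4(t)<\infty$.

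(A3) $\sigma_*^2=\min_j\inf_t\sigma_j^2(t)>0$.

(A4) $(p-1)\rho<1$, where $\rho=0$ if $p=1$ and otherwise

$$
\rho=\max_{j\ne k}\,\sup_t\frac{|EY_{1j}(t)Y_{1k}(t)|}{\sigma_j(t)\sigma_k(t)}.
$$

(A5) Each $\nu_j$ is absolutely continuous, and $\nu_j'\le L$ a.e. for some constant $L$.

(A6) $\sum_{m\ge1}\varphi^{1/2}(m)<\infty$. Here $\varphi(m)$ is the supremum of $|P(F\mid D)-P(F)|$ over $k\ge1$, events $D\in\bigvee_{i\le k}\mathscr F_{i1}$ with $P(D)>0$, and events $F\in\bigvee_{i\ge k+m}\mathscr F_{i1}$.

REMARKS.

(i) Conditions (A3) and (A4) serve only to bound the smallest eigenvalue of the matrix $(EY_{1j}(t)Y_{1k}(t))$ away from zero, uniformly in $t$. They may be replaced by that bound, which is the customary condition in least squares theory.

(ii) Stationarity refers to the subjects as a whole, that is, to all of their processes jointly. McKeague lists the stationary sequences one at a time, but his proof uses their joint stationarity. Section 3.3 shows that this reading is necessary.

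**3. Examples.** In each example the $M_i=W_i$ are independent Wiener processes, independent of the covariates, and $X_i(0)=0$. The covariates are constant in time, and each subject has its own augmented natural filtration.

*3.1. Binary covariates.* Let the $Y_{ij}$ be independent and equal to $0$ or $1$ with probability $1/2$ each. Then $\rho=1/2$ for $p\ge2$, so (A4) fails once $p\ge3$. The matrix in Remark (i) is $(I+\mathbf 1\mathbf 1')/4$, whose eigenvalues are at least $1/4$. The conclusion of Theorem 2.1 therefore holds for every $p$ and every $\alpha\in H$.

*3.2. Signal in white noise.* Let $p=1$ and $Y_{i1}=1$. Then $A^{(n)}=nI$, and $\|\hat\alpha^{(n)}-\alpha\|^2$ is distributed as $b_n^2+\chi^2_{d_n}/n$. So neither the condition $d_n=o(n)$ nor the rate in the theorem can be improved in general.

*3.3. Separately stationary covariates.* Let $p=2$, $\alpha=0$ and $\phi_{1r}=\phi_{2r}=\phi_r$. Take independent symmetric signs $\varepsilon_0,\varepsilon_1,\dots$, and set $Y_{i1}=Y_{i2}=\varepsilon_i$, except that $Y_{12}=\varepsilon_0$. Each of the sequences $(X_i)$, $(M_i)$, $(Y_{i1})$, $(Y_{i2})$ is iid, and (A1)–(A6) hold. On the event $\varepsilon_0=-\varepsilon_1$, the matrix $A^{(n)}$ is invertible for $n\ge2$. Subtracting the normal equations for $j=1$ and $j=2$ gives, on this event,

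$$
\int_0^1\big[\hat\alpha^{(n)}_1-\hat\alpha^{(n)}_2\big]^2dt=\sum_{r=1}^{d_n}\Big(\int_0^1\phi_r\,dW_1\Big)^2\to\infty\quad\text{a.s.}
$$

**4. Proofs.** Write $(\cdot,\cdot)$ for the inner product of $H$. Let $e_{jr}\in H$ have $j$th component $\phi_{jr}$ and all other components zero. The $e_{jr}$ with $j\le p$, $r\le d_n$ form an orthonormal basis of the sieve $S_n$, and sums over $j,r$ have this range. Let $\Pi_n$ be the orthogonal projection onto $S_n$, so that $b_n=\|\alpha-\Pi_n\alpha\|$. The symmetric $p\times p$ matrices

$$
G_n(t)=\Big(n^{-1}\sum_{i=1}^nY_{ij}(t)Y_{ik}(t)\Big)_{j,k},\qquad G(t)=EG_n(t)=\big(EY_{1j}(t)Y_{1k}(t)\big)_{j,k}
$$

act on functions by pointwise multiplication. By (A2), each $G_ne_{jr}$ belongs to $H$ almost surely. Define, for $h\in H$,

$$
T_nh=\sum_{j,r}(h,G_ne_{jr})\,e_{jr},
$$

and put

$$
\delta_n^2=\sum_{j,r}\|(G_n-G)e_{jr}\|^2,\qquad
z_n=\sum_{j,r}\Big(n^{-1}\sum_{i=1}^n\int_0^1\phi_{jr}Y_{ij}\,dM_i\Big)e_{jr}.
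$$

The restriction of $T_n$ to $S_n$ has matrix $A^{(n)}/n$. Substituting (1.1) into (2.1) shows that $B^{(n)}/n$ is the coordinate vector of $T_n\alpha+z_n$. Hence

$$
T_n(\hat\alpha^{(n)}-\alpha)=z_n\qquad\text{whenever }A^{(n)}\text{ is invertible.} \tag{4.1}
$$

The theorem rests on two lemmas.

LEMMA 4.1. *Under* (A2)–(A4) *there are positive constants $c$ and $C$, not depending on $n$, such that almost surely*

$$
(c-\delta_n)\|h\|\le\|T_nh\|+C\|h-\Pi_nh\|\qquad\text{for all }h\in H. \tag{4.2}
$$

LEMMA 4.2. *Under* (A2), (A5) *and* (A6), *both $E\delta_n^2$ and $E\|z_n\|^2$ are $O(d_n/n)$.*

PROOF OF THEOREM 2.1. By Lemma 4.2 the event $\{\delta_n\le c/2\}$ has probability tending to one. On this event, (4.2) with $h\in S_n$ shows that $T_n$ is one-to-one on $S_n$, so $A^{(n)}$ is invertible. Now take $h=\hat\alpha^{(n)}-\alpha$. Then $T_nh=z_n$ by (4.1), and $h-\Pi_nh=\Pi_n\alpha-\alpha$. Thus (4.2) gives

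$$
\tfrac c2\,\|\hat\alpha^{(n)}-\alpha\|\le\|z_n\|+Cb_n.
$$

Finally, $\|z_n\|=O_p((d_n/n)^{1/2})$ by Lemma 4.2, and $b_n\to0$ by (A1). $\square$

PROOF OF LEMMA 4.1. Fix $t$ and $x\in\mathbb R^p$, and put $y_j=\sigma_j(t)x_j$. Since $2|y_jy_k|\le y_j^2+y_k^2$,

$$
x'G(t)x\ge|y|^2-\rho\sum_{j\ne k}|y_jy_k|\ge\big(1-(p-1)\rho\big)|y|^2\ge c|x|^2,
$$

where $c=(1-(p-1)\rho)\sigma_*^2>0$. The eigenvalues of $G(t)$ therefore lie between $c$ and its trace, which is at most $C=pK^{1/2}$.

Since $G$ is symmetric, the coordinates of $T_nh-\Pi_nGh$ are $(h,(G_n-G)e_{jr})$. The Cauchy–Schwarz inequality gives $\|T_nh-\Pi_nGh\|\le\delta_n\|h\|$. Consequently

$$
c\|h\|^2\le(Gh,h)=(\Pi_nGh,h)+(Gh,h-\Pi_nh)\le\big(\|T_nh\|+\delta_n\|h\|+C\|h-\Pi_nh\|\big)\|h\|,
$$

and (4.2) follows. $\square$

PROOF OF LEMMA 4.2. Let $U_i$ be $\mathscr F_{i1}$-measurable with $EU_i^2\le v$ for all $i$. The classical covariance inequality for $\varphi$-mixing sequences (Ibragimov and Linnik, 1971, Section 17.2) states that

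$$
|\operatorname{cov}(U_i,U_{i+m})|\le2\varphi^{1/2}(m)\,v. \tag{4.3}
$$

Summing over pairs of indices, with $\kappa=1+4\sum_{m\ge1}\varphi^{1/2}(m)<\infty$, we obtain

$$
\operatorname{var}\Big(n^{-1}\sum_{i=1}^nU_i\Big)\le\frac{\kappa v}{n}. \tag{4.4}
$$

First take $U_i=Y_{ij}(t)Y_{ik}(t)$ for fixed $t$, so that $EU_i^2\le K$. By Fubini's theorem and (4.4),

$$
E\delta_n^2=\sum_{j,r}\sum_{k=1}^p\int_0^1\phi_{jr}^2(t)\operatorname{var}\big(G_n(t)_{kj}\big)\,dt\le\kappa Kp^2\,\frac{d_n}{n}.
$$

Next take $U_i=\int_0^1\phi_{jr}Y_{ij}\,dM_i$. By (A5) and the isometry for martingale integrals, $U_i$ is well defined, has mean zero, and satisfies $EU_i^2=\int_0^1\phi_{jr}^2\,d\nu_j\le L$. Applying (4.4) to each of the $pd_n$ coordinates of $z_n$ gives

$$
E\|z_n\|^2\le\kappa Lp\,\frac{d_n}{n}.\qquad\square
$$

REMARK. Inequality (4.3), which McKeague also uses, is trivial for independent subjects. For completeness we recall its standard proof. By $L^2$ approximation we may suppose that $U_i=\sum_a u_a1_{D_a}$ and $U_{i+m}=\sum_b u'_b1_{F_b}$, for finite partitions $(D_a)$ in $\mathscr F_{i1}$ and $(F_b)$ in $\mathscr F_{i+m,1}$. Put $w_{ab}=P(D_a\cap F_b)-P(D_a)P(F_b)$. The triangle inequality gives $\sum_a|w_{ab}|\le2P(F_b)$. Grouping the $F_b$ by the sign of $w_{ab}$ gives $\sum_b|w_{ab}|\le2\varphi(m)P(D_a)$. By the Cauchy–Schwarz inequality,

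$$
\operatorname{cov}(U_i,U_{i+m})^2=\Big(\sum_{a,b}u_au_b'w_{ab}\Big)^2\le\sum_{a,b}u_a^2|w_{ab}|\sum_{a,b}u_b'^{\,2}|w_{ab}|\le4\varphi(m)\,EU_i^2\,EU_{i+m}^2.
$$
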